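\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\NN}{\mathbb N}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\KKK}{\boldsymbol{\mathcal K}}
\newcommand{\FF}{\mathcal F}
\newcommand{\Pb}{\mathcal P}
\newcommand{\Cl}{\mathfrak P_\sigma}
\newcommand{\Err}{\mathcal E}
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\xx}{\boldsymbol x}
\newcommand{\yy}{\boldsymbol y}
\newcommand{\pp}{\boldsymbol p}
\newcommand{\qq}{\boldsymbol q}
\newcommand{\aaa}{\boldsymbol a}
\newcommand{\bb}{\boldsymbol b}
\newcommand{\cc}{\boldsymbol c}
\newcommand{\ee}{\boldsymbol e}
\newcommand{\oA}{\boldsymbol A}
\newcommand{\oB}{\boldsymbol B}
\newcommand{\oP}{\boldsymbol P}
\newcommand{\oR}{\boldsymbol R}
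\newcommand{\oS}{\boldsymbol S}
\newcommand{\oT}{\boldsymbol T}
\newcommand{\xlim}{\overline{\boldsymbol x}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}

\begin{document}
\title{\sffamily Sensitivity of the limit of the stochastic\\
forward-backward-forward splitting algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far random errors of total size $\delta$ can move the limit of the
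forward-backward-forward algorithm, for a $\beta$-Lipschitzian forward operator,
a constant stepsize $\gamma<1/\beta$, and a starting point within distance $1$
of the solution set. For the unconstrained extragradient method, the worst
expected displacement over monotone problems in Hilbert spaces has the exact
order $(\log(1/\delta))^{-1/2}$. For the general algorithm, the expected
displacement tends to $0$ with $\delta$ on each problem, but not uniformly: its
supremum over variational inequalities on a fixed subspace of $\RR^9$ stays
above a positive constant depending only on $\gamma\beta$. An application to
primal-dual convex minimization is given.
\end{abstract}

{\bf Keywords:} monotone inclusion, operator splitting,
forward-backward-forward algorithm, extragradient method, stochastic errors,
stability, lower bound, primal-dual algorithm

{\bf Mathematics Subject Classifications (2020)}: 47H05, 47J25, 65K15, 90C25

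\section{Introduction}

Tseng's forward-backward-forward algorithm \cite{Tseng} finds a zero of
$\oA+\oB$, where $\oA$ is maximally monotone and $\oB$ is monotone and
$\beta$-Lipschitzian on a real Hilbert space. For $\oA=0$ it is the
unconstrained extragradient method \cite{Korp}, and in product spaces it yields
the primal-dual methods of \cite{BAC,CP12}. It tolerates summable errors
\cite{BAC}. V\~u \cite{Vu} proved that, under summable stochastic errors, its
iterates converge weakly almost surely to a random vector $\xlim$ with values in
$\zer(\oA+\oB)$. Other error models have been treated since, for instance in
\cite{BMSV,CSSV,LMT}.

When there are several solutions, the theorem of \cite{Vu} does not say how far
$\xlim$ is from the limit $\xlim^{0}$ of the error-free iteration. For the
forward-backward and Douglas--Rachford algorithms with errors of the same type
\cite{CP15}, this question is easy. These algorithms iterate a nonexpansive
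operator, so errors of total size $\delta$ move the limit by $O(\delta)$. An
extragradient step, on the other hand, need not be nonexpansive \cite{GLG}. The
closest work that we know is \cite{ZYKH}, which bounds the deviation between two
runs of the extragradient method on convex-concave problems. Those bounds
deteriorate with the number of iterations and give no information on the limit.
We know of no earlier lower bound for the displacement of the limit beyond the
trivial order $\delta$.

Our aim is to find out how far the theorem of \cite{Vu} can be strengthened to
an estimate of $\E\|\xlim-\xlim^{0}\|$. We take the identity metric, a constant
stepsize $\gamma\in\left]0,1/\beta\right[$, a deterministic starting point
within distance $1$ of the solution set, and errors of total size at most
$\delta$ in the sense of \eqref{e:size} below. If $\oB$ is affine, the iteration
is nonexpansive and the estimate is $O(\delta)$. For nonlinear $\oB$ we prove
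the following, for every value of $\gamma\beta\in\left]0,1\right[$.
\begin{enumerate}
\item If $\oA=0$, the worst case over all problems in separable Hilbert spaces
is $(\log(1/\delta))^{-1/2}$ as $\delta\to0$, up to factors depending only on
$\gamma\beta$. Thus a displacement of at most $\eta$ is guaranteed only for
errors of size $\exp(-\Theta(\eta^{-2}))$.
\item For general $\oA$, the expected displacement tends to $0$ with $\delta$ on
each problem, but in infinite dimension it can do so arbitrarily slowly. No
estimate that tends to $0$ holds uniformly over problems, even in $\RR^9$, with
$\oA$ the normal cone of a fixed subspace and $\oB$ the sum of a skew matrix and
the gradient of a convex function. The errors need not be tuned to the problem:
independent Gaussian errors suffice.
\end{enumerate}

Section~\ref{s:2} fixes the setting and collects one-step inequalities. The
upper bounds and the two constructions are in Section~\ref{s:3}.
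Section~\ref{s:4} transfers the second construction to the primal-dual algorithm
for convex minimization of \cite{CP12,Vu}.

\section{Notation, background and preliminary results}
\label{s:2}

All Hilbert spaces are real and separable, with scalar product
$\scal{\cdot}{\cdot}$ and norm $\|\cdot\|$. We regard $\CC$ as the Euclidean
plane, so that multiplication by $i$ is skew. We write $J_{\oA}=(\Id+\oA)^{-1}$
for the resolvent, $\Lip$ for the Lipschitz constant, and $\iota_V$ and $N_V$
for the indicator function and the normal cone of $V$. See \cite{BC} for
background.

The stepsize $\gamma$ can be absorbed into the operators and into the errors of
the forward steps. We therefore take $\gamma=1$ and fix
$\sigma\in\left]0,1\right[$, which stands for $\gamma\beta$. Let $\Cl$ be the
class of problems $\Pb=(\KKK,\oA,\oB,\xx_0)$ in which $\KKK$ is a Hilbert space,
$\oA\colon\KKK\to2^{\KKK}$ is maximally monotone, $\oB\colon\KKK\to\KKK$ is
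monotone and $\sigma$-Lipschitzian, and $\xx_0\in\KKK$ satisfies
$\dist(\xx_0,\zer(\oA+\oB))\le1$. The algorithm of \cite[Corollary~3.2]{Vu} is
\begin{equation}
\label{e:alg}
(\forall n\in\NN)\quad
\left\lfloor
\begin{array}{l}
\yy_n=\xx_n-(\oB\xx_n+\aaa_n)\\
\pp_n=J_{\oA}\yy_n+\bb_n\\
\qq_n=\pp_n-(\oB\pp_n+\cc_n)\\
\xx_{n+1}=\xx_n-\yy_n+\qq_n.
\end{array}
\right.
\end{equation}
We set
\begin{equation}
\Err=\sum_{n\in\NN}\big(\|\aaa_n\|+\|\bb_n\|+\|\cc_n\|\big)
\quad\text{and}\quad
\eta_n=3\big(\|\aaa_n\|+\|\bb_n\|+\|\cc_n\|\big).
\end{equation}

\begin{lemma}[{\cite[Theorem~2.5]{BAC}}]
\label{l:conv}
Let $\Pb\in\Cl$. If the errors are deterministic and $\Err<+\infty$, then
$(\xx_n)_{n\in\NN}$ converges weakly to a point $\xlim\in\zer(\oA+\oB)$.
\end{lemma}

We denote the error-free sequence by $(\xx_n^0)_{n\in\NN}$ and its limit by
$\xlim^0$. For random errors, put $\FF_n=\sigma(\xx_0,\dots,\xx_n)$. We say that
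the errors have \emph{size at most $\delta$} if
\begin{equation}
\label{e:size}
\sum_{n\in\NN}\Big(\sqrt{\E[\|\aaa_n\|^2|\FF_n]}+\sqrt{\E[\|\bb_n\|^2|\FF_n]}
+\sqrt{\E[\|\cc_n\|^2|\FF_n]}\Big)\le\delta\quad\Prob\text{-a.s.}
\end{equation}
This is the series that is assumed finite in \cite{Vu}. By Jensen's inequality,
\eqref{e:size} gives $\E\,\Err\le\delta$, so Lemma~\ref{l:conv} applies almost
surely. The \emph{sensitivity} of $\Pb$ is the nondecreasing function
\begin{equation}
s_{\Pb}(\delta)=\sup\big\{\E\|\xlim-\xlim^0\|\;:\;
\text{the errors have size at most }\delta\big\}.
\end{equation}
For $r>0$, the scaled problem $r\Pb=(\KKK,r\oA(\cdot/r),r\oB(\cdot/r),r\xx_0)$,
run with the errors multiplied by $r$, has the iterates $(r\xx_n)_{n\in\NN}$.

Let us set
\begin{equation}
\oP=J_{\oA}\circ(\Id-\oB),\qquad \oR=\Id-\oP,\qquad \oS=\oB-\oB\circ\oP,\qquad
\oT=\oP+\oS.
\end{equation}
In the next lemma, \ref{l:iv} is the basic inequality of \cite{Tseng}, and
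\ref{l:i} is the same computation for two arbitrary points. The decrease of the
residual in \ref{l:v} is due to \cite{GLG,COZ}; see also \cite{ULG}.

\begin{lemma}
\label{l:T}
Let $\Pb\in\Cl$ and let $\xx,\xx'\in\KKK$. We have the following.
\begin{enumerate}
\item\label{l:i}
$\|\oT\xx-\oT\xx'\|^2\le\|\xx-\xx'\|^2-\|\oR\xx-\oR\xx'\|^2+\|\oS\xx-\oS\xx'\|^2$.
\item\label{l:ii}
$\oT$ is $4$-Lipschitzian, and it is nonexpansive if $\oB$ is affine.
\item\label{l:iii}
$\|\oT\xx-\oT\xx'\|^2\le\|\xx-\xx'\|^2+4\sigma^2(1-\sigma^2)^{-1}\|\oR\xx'\|^2$.
\item\label{l:iv}
If $\xx'\in\zer(\oA+\oB)$, then
$\|\oT\xx-\xx'\|^2\le\|\xx-\xx'\|^2-(1-\sigma^2)\|\oR\xx\|^2$.
\item\label{l:v}
If $\oA=0$, then $\oR=\oB$ and
$\|\oB\oT\xx\|^2\le\|\oB\xx\|^2-(1-\sigma^2)\|\oS\xx\|^2$.
\item\label{l:vi}
In \eqref{e:alg}, $\|\xx_{n+1}-\oT\xx_n\|\le\eta_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{l:i}: Write $\Id=\oP+\oR$ and $\oT=\oP+\oS$, expand both squares, and use
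$\oR\xx-\oS\xx\in(\oA+\oB)\oP\xx$ together with the monotonicity of $\oA+\oB$.

\ref{l:ii}: We have $\Lip\oP\le2$ and $\Lip\oS\le3$. If $\oB$ is affine, then
$\|\oS\xx-\oS\xx'\|\le\sigma\|\oR\xx-\oR\xx'\|$. Now apply \ref{l:i}.

\ref{l:iii}: Put $r=\|\oR\xx\|$ and $r'=\|\oR\xx'\|$. Since
$\|\oS\,\cdot\|\le\sigma\|\oR\,\cdot\|$, the last two terms in \ref{l:i} add up
to at most $\sigma^2(r+r')^2-(r-r')^2$. The maximum of this over $r$ is
$4\sigma^2r'^2/(1-\sigma^2)$.

\ref{l:iv}: Here $\oR\xx'=\oS\xx'=0$ in \ref{l:i}.

\ref{l:v}: Let $\pp=\oP\xx$. Then $\oT\xx-\xx=-\oB\pp$ and $\oT\xx-\pp=\oS\xx$.
In the identity
\[
\|\oB\oT\xx\|^2-\|\oB\xx\|^2=\|\oB\oT\xx-\oB\pp\|^2-\|\oS\xx\|^2
+2\scal{\oB\oT\xx-\oB\xx}{\oB\pp},
\]
the first term on the right is at most $\sigma^2\|\oS\xx\|^2$, and the last one
is nonpositive by monotonicity.

\ref{l:vi}: We have
$\xx_{n+1}-\oT\xx_n=\aaa_n-\cc_n+(\Id-\oB)\pp_n-(\Id-\oB)\oP\xx_n$ and
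$\|\pp_n-\oP\xx_n\|\le\|\aaa_n\|+\|\bb_n\|$.
\end{proof}

Both constructions use the following function to turn a temporary excursion of a
variable $z$ into a permanent shift of a variable $t$.

\begin{lemma}
\label{l:G}
Let $G\colon\CC\times\RR\to\RR$ be half the squared distance to the cone
$\{(z,t):|z|\le t\}$. Then $G$ is convex, its gradient $(G_z,G_t)$ is
nonexpansive and vanishes on the cone, and
\begin{equation}
\label{e:G}
|G_z(z,t)|\le|z|\quad\text{and}\quad -G_t(z,t)\ge\tfrac12\max\{0,|z|-t\}.
\end{equation}
\end{lemma}

\begin{proof}
The gradient is the projection onto the polar cone. It equals $0$ if $|z|\le t$,
$(z,t)$ if $|z|\le-t$, and $\frac12(|z|-t)(z/|z|,-1)$ if $|t|<|z|$.
\end{proof}

\section{The limit of the stochastic forward-backward-forward algorithm}
\label{s:3}

We begin with the upper bounds. The proof shows that they also hold for
$\E\sup_n\|\xx_n-\xx_n^0\|$.

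\begin{theorem}
\label{t:up}
Let $\Pb=(\KKK,\oA,\oB,\xx_0)\in\Cl$. We have the following.
\begin{enumerate}
\item\label{u:i}
$s_{\Pb}(\delta)\to0$ as $\delta\to0$, and
$s_{\Pb}(\delta)\le3\delta+2\sigma/(1-\sigma^2)$ for every $\delta>0$.
\item\label{u:ii}
If $\oB$ is affine, then $s_{\Pb}(\delta)\le3\delta$.
\item\label{u:iii}
If $\oA=0$, then $s_{\Pb}(\delta)\le C/\sqrt{\log(1/\delta)}$ for every
$\delta\in\left]0,1\right[$, where $C$ depends only on $\sigma$. Moreover,
$s_{\Pb}(\delta)\sqrt{\log(1/\delta)}\to0$ as $\delta\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $d_n=\|\xx_n-\xx_n^0\|$. By weak lower semicontinuity,
$\|\xlim-\xlim^0\|\le\sup_nd_n$. Assertion \ref{u:ii} follows at once from
Lemma~\ref{l:T}\ref{l:ii}\&\ref{l:vi}. In general, fix $N\in\NN$. The same two
items give $d_n\le4^N\sum_{j<N}\eta_j$ for $n\le N$. Suppose that
$\|\oT\xx_n-\oT\xx_n^0\|^2\le d_n^2+\alpha_n$ with $\alpha_n\ge0$. Since
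$d\mapsto\sqrt{d^2+\alpha_n}$ is nondecreasing and nonexpansive on
$[0,+\infty[$, induction gives
$d_n\le(d_N^2+\sum_{N\le j<n}\alpha_j)^{1/2}+\sum_{N\le j<n}\eta_j$ for
$n\ge N$. Hence
\begin{equation}
\label{e:sup}
\sup_{n\in\NN}d_n\le3\cdot4^N\Err+\Big(\sum_{n\ge N}\alpha_n\Big)^{1/2}.
\end{equation}
In addition, Lemma~\ref{l:T}\ref{l:iv} yields
\begin{equation}
\label{e:sq}
\sum_{n\in\NN}\|\oR\xx_n^0\|^2\le(1-\sigma^2)^{-1}.
\end{equation}

\ref{u:i}: By Lemma~\ref{l:T}\ref{l:iii} and \eqref{e:sup},
\[
s_{\Pb}(\delta)\le3\cdot4^N\delta+\frac{2\sigma}{\sqrt{1-\sigma^2}}
\Big(\sum_{n\ge N}\|\oR\xx_n^0\|^2\Big)^{1/2}.
\]
For the first claim, let $\delta\to0$ and then $N\to\infty$. For the second,
take $N=0$ and use \eqref{e:sq}.

\ref{u:iii}: Put $m_n=\|\oB\xx_n\|+\sum_{j\ge n}\eta_j$. Then
$m_{n+1}\le\|\oB\oT\xx_n\|+\sum_{j\ge n}\eta_j$, and Lemma~\ref{l:T}\ref{l:v}
gives $m_{n+1}^2\le m_n^2-(1-\sigma^2)\|\oS\xx_n\|^2$. Therefore
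\[
(1-\sigma^2)\sum_{n\ge N}\|\oS\xx_n\|^2\le m_N^2
\le\big(\|\oB\xx_N^0\|+6\cdot4^N\Err\big)^2,
\]
and the same holds for $(\xx_n^0)_{n\in\NN}$ with $\Err=0$. By
Lemma~\ref{l:T}\ref{l:i}, we may take $\alpha_n=\|\oS\xx_n-\oS\xx_n^0\|^2$ in
\eqref{e:sup}. Minkowski's inequality then gives
\[
s_{\Pb}(\delta)\le(1-\sigma^2)^{-1/2}\big(9\cdot4^N\delta+2\|\oB\xx_N^0\|\big).
\]
The sequence $(\|\oB\xx_n^0\|)_{n\in\NN}$ is nonincreasing. By \eqref{e:sq},
$(N+1)\|\oB\xx_N^0\|^2$ is thus at most $(1-\sigma^2)^{-1}$ and tends to $0$. It
remains to take $N=\lfloor\log(1/\delta)/\log16\rfloor$, for which
$4^N\delta\le\sqrt\delta$.
\end{proof}

The proof of \ref{u:iii} allows an error to grow exponentially during $N$
iterations, until it reaches the largest possible size $N^{-1/2}$ of the
residual. We now show that this does happen.

\begin{theorem}
\label{t:eg}
There exist $\kappa_0>0$ and $\delta_0\in\left]0,1\right[$, depending only on
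$\sigma$, with the following property. For every
$\delta\in\left]0,\delta_0\right]$, there are an infinite-dimensional problem
$\Pb\in\Cl$ with $\oA=0$ and a vector $\ee$ with $\|\ee\|\le\delta$ such that,
if $\cc_0=\pm\ee$ and all the other errors vanish, then
\begin{equation}
\|\xlim-\xlim^0\|\ge\frac{\kappa_0}{\sqrt{\log(1/\delta)}}.
\end{equation}
\end{theorem}

\begin{proof}
The variable is $(u,z,t)$. The clock $u$ moves autonomously at a speed of order
$N^{-1/2}$ during $N$ iterations; such slow rotations also give the lower bound
on the residual in \cite{GPDO}. At each iteration the clock reverses the
direction in which the signal $z$ is rotated, and this makes $z$ grow. The
variable $t$ records the result.

Set
\[
k=\frac\sigma5,\quad \mu=\frac{k^2}4+ik,\quad \Gamma_0=|1-\mu|,\quad
\Gamma=\big|1-\mu+|\mu|^2\big|,\quad \nu=\log\Gamma,\quad
\alpha=\frac{\nu}{1200},\quad M=e^{8/k}.
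\]
Then $1<\Gamma_0<\Gamma\le1+2k^2$ and $0<\nu\le k$. Throughout the proof, $N$ is
an integer that is sufficiently large in terms of $\sigma$, and
$\eps=1/(10\sqrt N)$.

\emph{Step 1: a reference orbit.} Let $\HH=L^2([0,1];\CC)$, let $\mathbf 1$ be
the constant function $1$, and let $\pi(u)=\scal{u}{\mathbf 1}$. For
$\xi\in[0,1]$ and $0\le n\le N$, put
\[
\lambda(\xi)=\eps^2+i\eps\xi,\qquad m=1-\lambda+\lambda^2,\qquad
\widehat u_n(\xi)=m(\xi)^{n-N}e^{i\xi}.
\]
We have $|1-\lambda|\le1$ and
$\log m=-i\eps\xi-\eps^2(1+\xi^2/2)+O(\eps^3)$. Hence $|m|\le1$ and
\begin{equation}
\label{e:m}
|m(\xi)^{-j}-e^{i\eps j\xi}|\le3\eps^2j\le0.03\qquad(0\le j\le N).
\end{equation}
Write $\sinc s=(\sin s)/s$. For $s>0$, the squared norm of
$\xi\mapsto e^{is\xi}-1$ is $2(1-\sinc s)\ge\frac14\min\{1,s^2\}$. Since
$|\widehat u_n|\ge1$ pointwise, we get
\begin{equation}
\label{e:sep}
\|\widehat u_n-\widehat u_{n-j}\|\ge\tfrac12\min\{1,\eps j\}-3\eps^2j\ge\eps/3
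\qquad(1\le j\le n\le N).
\end{equation}
Put $L_j=\pi(\widehat u_{N-j})$. Then $L_0=\sin1>0.84$ and
$|L_j-\sinc(1+\eps j)|\le0.03$. For $j\le1/\eps$, \eqref{e:m} gives
\[
L_j-L_{j+1}=\pi\big((1-m^{-1})\widehat u_{N-j}\big)
=\eps\int_0^1\xi\sin\big((1+\eps j)\xi\big)\,d\xi+O(\eps^2).
\]
On $[1,2]$, the function $s\mapsto\int_0^1\xi\sin(s\xi)\,d\xi$ is concave, is at
most $1/2$, and exceeds $0.3$ at both endpoints. Consequently,
\begin{equation}
\label{e:L}
\begin{cases}
\eps/4\le L_j-L_{j+1}\le\eps&\text{if }0\le j\le1/\eps,\\
L_j\ge0.6&\text{if }0\le j\le1/(2\eps),\\
L_j\le0.53&\text{if }1/\eps\le j\le N.
\end{cases}
\end{equation}
Let $U_n$ be the closed ball with center $\widehat u_n$ and radius $\eps/50$.

\emph{Step 2: the clock.} Define
\[
\varphi(s)=\alpha\eps\exp\big(\nu\min\{0,s-L_0\}/\eps\big)
\quad\text{and}\quad
Fu=\lambda u+\varphi(\pi(u))\mathbf 1 .
\]
The function $\varphi$ is nondecreasing and $\alpha\nu$-Lipschitzian. Thus
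$\Lip F\le k$ and
\begin{equation}
\label{e:rho}
\scal{Fu-Fu'}{u-u'}\ge
\eps^2\|u-u'\|^2+|\varphi(\pi(u))-\varphi(\pi(u'))|^2=:d(u,u')^2 .
\end{equation}
Here $d$ is a metric and $d(u,u')\le\|u-u'\|$. Being $\eps^2$-strongly monotone,
$F$ has a zero $u^*$, and $\|u^*\|\le\varphi(0)/\eps^2\le1/2$.

By \eqref{e:L}, $\varphi\circ\pi$ is bounded on $U_{N-j}$ by
$\alpha\eps e^{\nu(1/50-j/4)}$ if $j\le1/\eps$, and by
$\alpha\eps e^{-\nu/(4\eps)}$ otherwise. Hence
\begin{equation}
\label{e:sumphi}
\sum_{n=0}^N\sup_{U_n}\varphi\circ\pi\le6\alpha\eps/\nu=\eps/200.
\end{equation}
Let $u_0=\widehat u_0$, $u_n'=u_n-Fu_n$, and $u_{n+1}=u_n-Fu_n'$. For $n<N$,
\begin{align*}
u_n'-\widehat u_{n+1}
&=(1-\lambda)(u_n-\widehat u_n)-\lambda^2\widehat u_n-\varphi(\pi(u_n))\mathbf 1,\\
u_{n+1}-\widehat u_{n+1}
&=m(u_n-\widehat u_n)+\varphi(\pi(u_n))\lambda-\varphi(\pi(u_n'))\mathbf 1 .
\end{align*}
Suppose that $\|u_l-\widehat u_l\|\le\eps/100$ for all $l\le n$. Since
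$0\le\varphi\le\alpha\eps$, the first identity gives $u_l'\in U_{l+1}$ for
$l\le n$. The second identity and \eqref{e:sumphi} then give
$\|u_{n+1}-\widehat u_{n+1}\|\le\eps/100$. By induction,
\begin{equation}
\label{e:balls}
u_n\in U_n\quad\text{and}\quad u_n'\in U_{n+1}\qquad(0\le n<N).
\end{equation}

\emph{Step 3: reading the parity of $n$.} Let $g(u)$ be $1/M$ times the
$d$-distance from $u$ to the union of the balls $U_n$ with $n$ even, and let
$\theta=\alpha\nu/(5\Gamma M)$. We claim that
\begin{equation}
\label{e:g}
g=0\ \text{on }U_n\text{ for even }n,\qquad
g\ge\theta\eps\Gamma^{n-N}\ \text{on }U_n\text{ for odd }n.
\end{equation}
Let $u\in U_{N-j}$ and $u'\in U_{N-j'}$ with $j'\ne j$. It suffices to show that
$d(u,u')\ge\alpha\nu\eps\Gamma^{-j-1}/5$. If $j>1/(2\eps)$, then \eqref{e:sep}
gives $d(u,u')\ge\eps^2/4$, which is enough for large $N$. If $j\le1/(2\eps)$,
then $|L_j-L_{j'}|\ge\eps/4$ and $L_{j'}\le L_0$ by \eqref{e:L}. The interval
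between $\pi(u)$ and $\pi(u')$ therefore contains that one of the two intervals
$L_j\pm[\eps/50,\eps/4-\eps/50]$ which lies on the side of $L_{j'}$. The latter
has length at least $\eps/5$ and lies in $[L_0-\eps(j+1),L_0[$, where
$\varphi'\ge\alpha\nu\Gamma^{-j-1}$. This proves \eqref{e:g}.

\emph{Step 4: the operator.} Let $\psi(s)$ equal $1$ on $[0,1]$,
$1-(k/4)\log s$ on $[1,M]$, and $-1$ on $[M,+\infty[$. For $z\in\CC$, set
$Q(r,z)=\psi(|z|/r)z$ if $r>0$, and $Q(0,z)=-z$. Write $s=|z|/r$. The derivative
of $Q$ in $z$ is $\psi(s)\Id$ plus $s\psi'(s)$ times the projection onto
$\RR z$, and $|s\psi'(s)|\le k/4$. Its derivative in $r$ has modulus
$s^2|\psi'(s)|\le Mk/4$. Integrating along segments, we find that $Q$ is
$(1+k/4)$-Lipschitzian in $z$ and $(Mk/4)$-Lipschitzian in $r$, and that
\[
\scal{iQ(r,z)-iQ(r,z')}{z-z'}\ge-(k/8)|z-z'|^2 .
\]
It follows that $Y(u,z)=k^2z/4+ikQ(g(u),z)$ is $2k$-Lipschitzian and satisfies
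\begin{align}
\label{e:Y}
\scal{Y(u,z)-Y(u',z')}{z-z'}
&\ge\frac{k^2}8\big(|z-z'|^2-2M|g(u)-g(u')|\,|z-z'|\big)\notag\\
&\ge-d(u,u')^2 .
\end{align}
Put $\rho=\theta\eps/\Gamma$. On $\KKK=\HH\oplus\CC\oplus\RR$, define
\[
\oB(u,z,t)=\big(Fu,\;Y(u,z)+kG_z(z,t+\rho),\;kG_t(z,t+\rho)\big)
\quad\text{and}\quad\xx_0=(\widehat u_0,0,0).
\]
By \eqref{e:rho}, \eqref{e:Y} and Lemma~\ref{l:G}, $\oB$ is monotone and
$\Lip\oB\le4k\le\sigma$. The point $(u^*,0,0)$ is a zero of $\oB$ within
distance $2$ of $\xx_0$.

\emph{Step 5: the two orbits.} Without errors, $\xx_n^0=(u_n,0,0)$ for all $n$.
Now let $\ee=(0,\theta\eps\Gamma^{1-N},0)$ and $\cc_0=\pm\ee$, and write
$\xx_n=(u_n,z_n,t_n)$. We claim that
\begin{equation}
\label{e:grow}
|z_n|=\theta\eps\Gamma^{n-N}\quad\text{and}\quad t_n=0\qquad(1\le n\le N-1).
\end{equation}
This is clear for $n=1$. Suppose that it holds for some $n\le N-1$, and let
$\mu_n=\mu$ for odd $n$ and $\mu_n=\overline\mu$ for even $n$. By
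\eqref{e:balls} and \eqref{e:g}, $Y(u_n,z_n)=\mu_nz_n$. Since $|z_n|\le\rho$,
the terms in $G$ vanish at $\xx_n$. Thus $\pp_n=(u_n',z_n',0)$, where
$z_n'=(1-\mu_n)z_n$. As $|z_n'|=\Gamma_0|z_n|\le\theta\eps\Gamma^{n+1-N}$ and
$u_n'\in U_{n+1}$, we also have $Y(u_n',z_n')=\overline{\mu_n}z_n'$. If
$n\le N-2$, then $|z_n'|\le\rho$, so that $t_{n+1}=0$ and
$z_{n+1}=(1-\overline{\mu_n}+|\mu|^2)z_n$. This proves \eqref{e:grow}.

For $n=N-1$ we have $|z_n'|=\Gamma_0\rho$, and \eqref{e:G} gives
$t_N\ge k(\Gamma_0-1)\rho/2$. Since $G_t\le0$, the sequence $(t_n)_{n\in\NN}$ is
nondecreasing. The last coordinates of the two limits therefore differ by at
least $k(\Gamma_0-1)\theta/(20\Gamma\sqrt N)$. Finally, take
$N=1+\lceil\nu^{-1}\log(1/\delta)\rceil$, so that $\|\ee\|\le\delta$, and scale
the problem and $\ee$ by $1/2$ to obtain a member of $\Cl$.
\end{proof}

With a linear constraint, even the logarithmic estimate is lost. In the next
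theorem we write the points of $\RR^9=\CC^4\times\RR$ as $(u,v,z,w,t)$, we
denote the coordinates of other vectors by superscripts, and we set
\begin{equation}
V=\{v=w=0\},\qquad \xx_0=(1,0,0,0,0),\qquad
\zeta=\sum_{n\in\NN}\Big(\bb_n^z+\frac{i\sigma}{4}\bb_n^w-\cc_n^z\Big).
\end{equation}

\begin{theorem}
\label{t:fbf}
There exist $\kappa>0$, depending only on $\sigma$, and problems
\[
\Pb_{J,N}=(\RR^9,N_V,K+\nabla h,\xx_0)\in\Cl,
\]
defined for all integers $J\ge1$ and $N\ge\max\{16^J,256/\sigma^2\}$, with the
following properties.
\begin{enumerate}
\item\label{f:i}
$K$ is linear and skew, $h$ is convex and differentiable, $h\ge0=h(0)$, and
$\|K\|+\Lip\nabla h\le\sigma$.
\item\label{f:ii}
Fix deterministic errors with $\Err\le\kappa$ and $\zeta\ne0$. If $J$ is large
enough, and then $N$ is large enough, the limits for $\Pb_{J,N}$ satisfy
$\|\xlim-\xlim^0\|\ge\kappa$.
\item\label{f:iii}
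Fix random errors, not depending on $(J,N)$, with $\Err<+\infty$ $\Prob$-a.s.
Then
\[
\varliminf_{J\to\infty}\varliminf_{N\to\infty}
\Prob\big(\|\xlim-\xlim^0\|\ge\kappa\big)
\ge\Prob(\Err\le\kappa\ \text{and}\ \zeta\ne0).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The clock $(u,v)$ keeps $\xx_n$ slightly outside $V$, whereas $\oP\xx_n\in V$.
We place in $h$ a term that acts at $\xx_n$ but not at $\oP\xx_n$. On the time
scale $n/N$, it makes $|z|$ grow like a solution of
$\dot r=\lambda r^{3/4}$, which leaves a neighborhood of $0$ in a bounded time,
however small its positive initial value. This is the classical Peano
phenomenon; see \cite{BB} for its interaction with small noise.

\emph{Step 1: the operator.} Set
\[
k=\frac\sigma4,\quad \theta=\frac{k^2}{256},\quad
\lambda=\frac{k^3\theta^{1/4}}{32},\quad
\overline r=\Big(\frac{\lambda}{32}\Big)^4,\quad
\kappa=\frac{\overline r}{50},\quad
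\eps=\frac1{\sqrt N},\quad \tau=\frac{k^4\eps^2}{64}.
\]
Note that $\overline r\le\theta$, $\kappa\le1/200$, $4^J\eps\le1$ and
$\eps\le\sigma/16$. Let $\Pi_r$ be the projection onto the disc of radius $r$
centered at $0$ in $\CC$. It is the gradient of the Huber function $\hbar_r$,
which is convex and satisfies $0\le\hbar_r(\xi)\le r|\xi|$. Let $\Theta$ be the
convex nondecreasing function with $\Theta(0)=0$ whose derivative is $0$ on
$]-\infty,\tau]$, is $1$ on $[2\tau,+\infty[$, and is affine in between. Define
\begin{align*}
K(u,v,z,w,t)&=\big(i(\eps u-kv),\,-iku,\,i(\eps z-kw),\,-ikz,\,0\big),\\
H(u,v,z,w,t)&=\frac{k^2}2|v|^2
+k^2\sum_{j=1}^J2^{-j}\,\hbar_{\eps\theta4^{-j}}(w+4^j\eps z),\\
h&=\Theta\circ H+\eps^2G(z,t).
\end{align*}
Then $K$ is skew, $\|K\|\le k+\eps$, and $h$ is convex with $h\ge0=h(0)$. Since
$H\ge0$ and $\Lip\nabla H\le2k^2$, we have $\|\nabla H\|^2\le4k^2H$.
Differentiating $\Theta'(H)\nabla H$ along segments, we obtain
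\[
\Lip\nabla(\Theta\circ H)\le2k^2+\tau^{-1}\sup_{H\le2\tau}\|\nabla H\|^2\le10k^2 .
\]
As $k+\eps+10k^2+\eps^2\le\sigma$, this proves \ref{f:i}. Moreover, $0$ is a
solution, so that $\Pb_{J,N}\in\Cl$. The subspace $\{z=w=0,\ t=0\}$ is invariant
under $\oB=K+\nabla h$ and under the projection onto $V$. Hence the last
coordinate of $\xlim^0$ is $0$.

Assertion \ref{f:iii} follows from \ref{f:ii} by applying Fatou's lemma twice.
To prove \ref{f:ii}, fix errors with $\Err\le\kappa$ and $\zeta\neq0$, so that
$\sum_n\eta_n\le3\kappa$. Put $\underline r=\min\{|\zeta|/4,\overline r/2\}$ and
fix any $J$ such that $\theta16^{-J}\le\underline r$. Write
$\xx_n=(u_n,v_n,z_n,w_n,t_n)$. We shall show that $\lim_nt_n\ge\kappa$ for all
large $N$. The constants in $O(\cdot)$ depend only on $\sigma$ and $J$.

\emph{Step 2: one iteration.} By Lemma~\ref{l:T}\ref{l:iv}\&\ref{l:vi},
$\|\xx_n\|\le2$ for all $n$. Let $\xx=(u,v,z,w,t)$ satisfy $\|\xx\|\le2$, and
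put $\pp=\oP\xx$, $\chi=\Theta'(H(\xx))\in[0,1]$, and
\[
\phi(z,W)=k^2\sum_{j=1}^J2^{-j}\,\Pi_{\theta4^{-j}}(W+4^jz).
\]
Then $|\phi|\le1$, and the partial gradients of $H$ at $\xx$ satisfy
$H_v=k^2v$, $H_w=\eps\phi(z,w/\eps)$ and $|H_z|\le\eps^2$. Since $\pp$ is the
projection of $\xx-\oB\xx$ onto $V$,
\begin{equation}
\label{e:p}
\pp=\big(u-i\eps u+ikv,\ 0,\ z-i\eps z+ikw+O(\eps^2),\ 0,\ t+O(\eps^2)\big).
\end{equation}
As $\pp\in V$ and $\|\pp\|\le4$, we have $H(\pp)\le4k^2\theta\eps^2=\tau$. Hence
$\nabla(\Theta\circ H)(\pp)=0$. The component of $\oT\xx$ in $V$ is that of
$\xx-\oB\pp$, and its component in $V^\perp$ is that of $\oB\xx-\oB\pp$. Thus
$\oT\xx=(u^+,v^+,z^+,w^+,t^+)$, where
\begin{equation}
\label{e:step}
\begin{cases}
u^+=(1-i\eps-\eps^2)u+\eps kv\\
v^+=k\eps u-(1-\chi)k^2v\\
z^+=(1-i\eps-\eps^2)z+\eps kw-\eps^2G_z(\pp^z,\pp^t)+O(\eps^3)\\
w^+=k\eps z-k^2w+\chi\eps\phi(z,w/\eps)+O(\eps^2)\\
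t^+=t-\eps^2G_t(\pp^z,\pp^t).
\end{cases}
\end{equation}
We denote by $\chi_n$ the value of $\chi$ at $\xx_n$, and we recall that
$\|\xx_{n+1}-\oT\xx_n\|\le\eta_n$.

\emph{Step 3: $\chi_n=1$ for most $n\le N$.} From $v_0=0$ and
$|v_{n+1}|\le2k\eps+k^2|v_n|+\eta_n$ we get
\[
\eps k\sum_{n\le N}|v_n|\le\frac{2k^2+3\kappa\eps k}{1-k^2}\le\frac2{15}+3\kappa .
\]
Moreover, $|1-i\eps-\eps^2|\ge1-\eps^2/2$ and $(1-\eps^2/2)^N\ge1/2$. Hence
$|u_n|\ge1/2-2/15-6\kappa\ge1/3$ for $n\le N$. If $|v_n|\ge k\eps/4$, then
$H(\xx_n)\ge2\tau$ and $\chi_n=1$. In all cases, therefore,
$(1-\chi_n)k^2|v_n|\le k\eps/64$, and
\[
|v_{n+1}|\ge k\eps/3-k\eps/64-\eta_n\qquad(n\le N).
\]
So $\chi_{n+1}<1$ forces $\eta_n>k\eps/16$. Since $\sum_n\eta_n\le3\kappa$,
\begin{equation}
\label{e:chi}
\sum_{n\le N}(1-\chi_n)=O(1/\eps).
\end{equation}

\emph{Step 4: $w_n$ follows $z_n$.} For $z\in\CC$, the map
$W\mapsto kz-k^2W+\phi(z,W)$ is Lipschitzian with constant $2k^2\le1/8$. Let
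$\Psi(z)$ be its fixed point. Then $\Psi$ commutes with rotations, $\Psi(0)=0$,
and $\Lip\Psi=O(1)$. Put $D_n=|w_n/\eps-\Psi(z_n)|$, so that $D_0=0$. By
\eqref{e:step}, $|z_{n+1}-z_n|=O(\eps+\eta_n)$ and
\[
D_{n+1}\le D_n/8+O\big(1-\chi_n+\eps+\eta_n/\eps\big).
\]
Summing and using \eqref{e:chi}, we obtain
\begin{equation}
\label{e:D}
\sum_{n\le N}D_n=O(1/\eps).
\end{equation}

Let $r\ge0$. The above map preserves $\RR$ when $z=r$, so $\Psi(r)$ is real. The
function $W\mapsto(1+k^2)W-\phi(r,W)$ is strictly increasing on $\RR$, is
nonpositive at $0$, and equals $kr$ at $\Psi(r)$. Hence $\Psi(r)\ge0$, and all
terms of $\phi(r,\Psi(r))$ are nonnegative. Suppose that
$\underline r\le s\le\min\{r,\overline r\}$, and choose $j\in\{1,\dots,J\}$ with
$\theta16^{-j}\le s\le\theta16^{1-j}$. Then $4^jr\ge\theta4^{-j}$, and the $j$th
term alone gives
\[
2\Psi(r)\ge\phi(r,\Psi(r))\ge k^2\theta8^{-j}\ge k^2\theta^{1/4}s^{3/4}/8 .
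\]
In other words,
\begin{equation}
\label{e:Psi}
k\Psi(r)\ge2\lambda s^{3/4}\quad\text{whenever}\quad
\underline r\le s\le\min\{r,\overline r\}.
\end{equation}

\emph{Step 5: growth of $|z_n|$.} By \eqref{e:p}, the coordinates $z$ and $t$ of
$\oP\xx_n$ differ from $z_n$ and $t_n$ by $O(\eps+\eps D_n)$. In the third line
of \eqref{e:step}, use \eqref{e:G} together with
\[
1-i\eps-\eps^2=e^{-i\eps}(1-\eps^2/2)+O(\eps^3),\qquad
\eps kw_n=\eps^2ke^{-i\eps}\Psi(z_n)+O(\eps^3+\eps^2D_n).
\]
Since $\Psi(z_n)$ is a nonnegative multiple of $z_n$, this gives
\begin{equation}
\label{e:amp}
|z_{n+1}|\ge\big(1-\tfrac32\eps^2\big)|z_n|+\eps^2k\Psi(|z_n|)-\eta_n-\omega_n,
\end{equation}
where $0\le\omega_n=O(\eps^3+\eps^2D_n)$. By \eqref{e:D},
$\sum_{n\le N}\omega_n=O(\eps)$.

Choose $n_0$, independently of $N$, such that
$\sum_{n\ge n_0}\eta_n\le\underline r/2$. In \eqref{e:alg} we have
$\pp_n^z=\yy_n^z+\bb_n^z$ and $\pp_n^w=\bb_n^w$. Hence
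\[
z_{n+1}=z_n+\bb_n^z-(\oB\pp_n)^z-\cc_n^z
=z_n+\bb_n^z+ik\bb_n^w-\cc_n^z+O(\eps).
\]
Thus $|z_{n_0}|\ge|\zeta|-\underline r/2-O(n_0\eps)$. For all large $N$, we
therefore have
\[
|z_{n_0}|\ge2\underline r,\qquad
\sum_{n=n_0}^N(\eta_n+\omega_n)\le\underline r,\qquad
\lambda\eps^2\le\underline r^{1/4},\qquad n_0+1\le N/4 .
\]
Define $r_{n_0}=2\underline r$ and, for $n_0\le n<N$,
\begin{equation}
\label{e:r}
r_{n+1}=\min\{\overline r,\ r_n+\lambda\eps^2r_n^{3/4}\}-\eta_n-\omega_n .
\end{equation}
By induction, $r_{n+1}\ge r_n-\eta_n-\omega_n$ and
$\underline r\le r_n\le\overline r$. In particular,
$\frac32r_n\le\lambda r_n^{3/4}$. It then follows from \eqref{e:Psi} and
\eqref{e:amp}, again by induction, that $|z_n|\ge r_n$ for $n_0\le n\le N$.

If the minimum in \eqref{e:r} is less than $\overline r$, the inequality
$(1+s)^{1/4}\ge1+s/8$ for $s\in[0,1]$ gives
\[
r_{n+1}^{1/4}\ge r_n^{1/4}+\lambda\eps^2/8
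-\tfrac14\underline r^{-3/4}(\eta_n+\omega_n).
\]
If this occurs at each of the first $l$ steps, then
$\lambda/32=\overline r^{1/4}>l\lambda\eps^2/8$, that is, $l<N/4$. So the minimum
equals $\overline r$ at some step $n<n_0+N/4$, and all later terms are at least
$\overline r-\underline r\ge\overline r/2$. We conclude that
\begin{equation}
\label{e:big}
|z_n|\ge25\kappa\qquad(N/2\le n\le N).
\end{equation}

\emph{Step 6: the limit.} For every $n\in\NN$, let
$\vartheta_n=-\eps^2G_t((\oP\xx_n)^z,(\oP\xx_n)^t)\ge0$. Then $t_0=0$ and
$|t_{n+1}-t_n-\vartheta_n|\le\eta_n$. Suppose that $\lim_nt_n<\kappa$. Then
$\sum_n\vartheta_n\le4\kappa$, and $t_n\le4\kappa$ for all $n$. On the other
hand, \eqref{e:G}, \eqref{e:D} and \eqref{e:big} give
\[
\sum_{N/2\le n\le N}\vartheta_n
\ge\frac{\eps^2}2\sum_{N/2\le n\le N}\big(|z_n|-t_n-O(\eps+\eps D_n)\big)
\ge\frac{21}4\kappa-O(\eps).
\]
For large $N$ this is a contradiction. Hence $\lim_nt_n\ge\kappa$, which proves
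\ref{f:ii}.
\end{proof}

\begin{corollary}
\label{c:main}
Let $C$, $\kappa_0$, $\delta_0$ and $\kappa$ be as in
Theorems~\ref{t:up}--\ref{t:fbf}, and let
$\omega\colon\left]0,1\right[\to\left]0,+\infty\right[$ satisfy
$\omega(\delta)\to0$ as $\delta\to0$. We have the following.
\begin{enumerate}
\item\label{c:i} For every $\delta\in\left]0,\delta_0\right]$,
\[
\frac{\kappa_0}{\sqrt{\log(1/\delta)}}
\le\sup_{\Pb\in\Cl,\ \oA=0}s_{\Pb}(\delta)\le\frac{C}{\sqrt{\log(1/\delta)}}.
\]
\item\label{c:ii} For every $\delta>0$, there are $J$ and $N$ such that
$s_{\Pb_{J,N}}(\delta)\ge\kappa$.
\item\label{c:iii} There is an infinite-dimensional problem $\Pb\in\Cl$, in
which $\oA$ is the normal cone of a closed subspace, such that
$s_{\Pb}(\delta)\ge\omega(\delta)$ for all sufficiently small $\delta$.
\item\label{c:iv} There is an infinite-dimensional problem $\Pb\in\Cl$ with
$\oA=0$ such that $s_{\Pb}(\delta)\ge\omega(\delta)/\sqrt{\log(1/\delta)}$ along
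a sequence $\delta\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
\ref{c:i}: Combine Theorem~\ref{t:up}\ref{u:iii} and Theorem~\ref{t:eg}.

\ref{c:ii}: Apply Theorem~\ref{t:fbf}\ref{f:ii} to the single error
$\cc_0=(0,0,\min\{\delta,\kappa\},0,0)$.

\ref{c:iii}\&\ref{c:iv}: Let $(\Pb_j)_{j\ge1}$ be problems in $\Cl$, each with
$0\in\oA0$, $\oB0=0$ and $\|\xx_0\|\le1$. The Hilbert direct sum $\Pb$ of the
problems $2^{-j}\Pb_j$ belongs to $\Cl$, and \eqref{e:alg} acts on it
componentwise. Hence $s_{\Pb}\ge2^{-j}s_{\Pb_j}$ for every $j$. Choose a
sequence $(\delta_j)_{j\ge1}$ in $\left]0,\delta_0\right]$ that decreases to $0$
and satisfies $\omega\le2^{-j}\min\{\kappa,\kappa_0\}$ on
$\left]0,\delta_j\right]$. For \ref{c:iii}, take $\Pb_j$ from \ref{c:ii} with
$\delta=\delta_{j+1}$. Then $s_{\Pb}\ge2^{-j}\kappa\ge\omega$ on
$[\delta_{j+1},\delta_j]$. For \ref{c:iv}, take $\Pb_j$ from Theorem~\ref{t:eg}
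with $\delta=\delta_j$, translated so that the solution nearest to its starting
point is $0$.
\end{proof}

\begin{example}
Let $\aaa_n$, $\bb_n$ and $\cc_n$, $n\in\NN$, be independent centered Gaussian
vectors in $\RR^9$ with covariance $\delta_n^2\Id$, where $\delta_n>0$ and
$9\sum_n\delta_n=\delta<+\infty$. These errors have size at most $\delta$.
Moreover, $\zeta\ne0$ almost surely and $\Prob(\Err>\kappa)\le\delta/\kappa$. By
Theorem~\ref{t:fbf}\ref{f:iii}, there is a problem $\Pb_{J,N}$ on which
$\|\xlim-\xlim^0\|\ge\kappa$ with probability at least $1-2\delta/\kappa$.
\end{example}

\begin{remark}
We add three observations.
\begin{enumerate}
\item Let the only error $\cc_0$ be $0$ with probability $1/2$, and each of
$\pm(0,0,\delta,0,0)$ with probability $1/4$, where $0<\delta\le\kappa$. On a
suitable $\Pb_{J,N}$, the limits of two independent runs are then at distance at
least $\kappa$ with probability at least $1/2$.
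\item Two conditions for strong convergence appear in \cite[Theorem~3.1]{Vu}.
Uniform monotonicity makes the solution unique, so that $s_{\Pb}=0$.
Demiregularity is automatic in $\RR^9$, and hence it does not restore a uniform
estimate.
\item The constants $\kappa_0$ and $\kappa$ are very small, and we have not
tried to optimize them. By Theorem~\ref{t:up}\ref{u:i}, any admissible $\kappa$
is at most $2\sigma/(1-\sigma^2)$. We do not determine its best dependence on
$\sigma$, nor the least dimension in which Corollary~\ref{c:main}\ref{c:ii} can
hold.
\end{enumerate}
\end{remark}

\section{Minimization problems involving infimal convolutions}
\label{s:4}

The instability of Theorem~\ref{t:fbf} also affects the primal-dual algorithm of
\cite[Section~4]{CP12}, whose stochastic version is \cite[Corollary~4.4]{Vu}.
One composite term is enough.

\begin{example}
\label{ex:pd}
Let $\HH$ and $\GG$ be Hilbert spaces and let $L\colon\HH\to\GG$ be bounded and
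linear. Let $f$ on $\HH$ and $g,\ell$ on $\GG$ be proper lower semicontinuous
convex functions, where $\ell$ is $1/\nu_1$-strongly convex. Let
$h\colon\HH\to\RR$ be convex with a $\nu_0$-Lipschitzian gradient. The primal
problem is to
\begin{equation}
\label{e:primal}
\underset{x\in\HH}{\text{minimize}}\;\;f(x)+(g\,\square\,\ell)(Lx)+h(x),
\end{equation}
where $\square$ denotes infimal convolution. Put
$\beta=\max\{\nu_0,\nu_1\}+\|L\|$. If $\beta<1$, the stepsize $1$ is admissible
in \cite[Corollary~4.4]{Vu}. Up to the signs of the dual errors, the algorithm
given there is then \eqref{e:alg} in $\HH\oplus\GG$, with
\begin{equation}
\label{e:pd}
\oA(x,v)=\partial f(x)\times\partial g^*(v)\quad\text{and}\quad
\oB(x,v)=\big(\nabla h(x)+L^*v,\ \nabla\ell^*(v)-Lx\big).
\end{equation}
The first component of a zero of $\oA+\oB$ solves \eqref{e:primal}.
\end{example}

\begin{corollary}
Let $\sigma\in\left]0,1\right[$, let $\kappa$ be as in Theorem~\ref{t:fbf}, and
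let $\delta>0$. There is an instance of Example~\ref{ex:pd} with
$\HH=\GG=\RR^9$, $\beta=\sigma$, $f$ and $g$ indicator functions of subspaces,
$(0,0)\in\zer(\oA+\oB)$, and a starting point with $\|x_0\|=\|v_0\|=1$, on which
a single centered error $\cc_0$ with $\|\cc_0\|\le\delta$ moves the limit of the
primal iterates by at least $\kappa$, almost surely.
\end{corollary}

\begin{proof}
Let $\ee=(0,0,\min\{\delta/2,\kappa\},0,0)$. By Theorem~\ref{t:fbf}\ref{f:ii},
there is a problem $\Pb_{J,N}=(\RR^9,N_V,K+\nabla h,\xx_0)$ whose limit is moved
by at least $\kappa$ by each of the two errors $\cc_0=\pm\ee$. Keep this $h$ and
set
\[
f=\iota_V,\quad g=\iota_{V^\perp},\quad\ell=h^*,\quad L=-K,\quad
\nu_0=\nu_1=\sigma-\|K\|,\quad x_0=v_0=\xx_0 .
\]
Then $\ell$ is $1/\nu_1$-strongly convex, $\beta=\sigma$, $g^*=f$ and $L^*=K$.
In \eqref{e:pd}, $\oA=N_V\times N_V$ and
$\oB(x,x)=(Kx+\nabla h(x),Kx+\nabla h(x))$. Take $\cc_0=\pm(\ee,\ee)$ with a
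fair random sign. With or without this error, the iterates stay on the diagonal,
and each of their two components is the corresponding iterate for $\Pb_{J,N}$.
\end{proof}

\begin{remark}
We close with two comparisons.
\begin{enumerate}
\item If $h$ and $\ell^*$ are quadratic, then $\oB$ is affine and
Theorem~\ref{t:up}\ref{u:ii} applies. The same is true of the monotone+skew
method of \cite{BAC}.
\item Problem \eqref{e:primal} can also be solved by the primal-dual method of
\cite{Vu13}; see also \cite{Condat}. That method iterates an operator which is
nonexpansive in an equivalent metric, so summable errors move its limit by
$O(\Err)$. The instability above thus comes from the forward-backward-forward
step and not from the minimization problem.
\end{enumerate}
\end{remark}

\end{document}
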